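# Post-hoc Inference for Group Invariance without Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-hoc p-value for invariance under a finite group requires the average of a statistic over an orbit, which is usually replaced by a Monte Carlo average. We determine what this randomness is worth when the statistic can only be evaluated point by point. We require finite-sample validity for every statistic, and allow a loss of $\varepsilon$ in expected log-evidence, plus the part of the likelihood ratio that exceeds a cap $B$. For $B\ge256$, $1/B\le\varepsilon\le1/40$ and large orbits, randomized procedures need of the order $B/\varepsilon$ evaluations. If the statistic is proportional to the density of the alternative, a deterministic and exact procedure attains this number up to a power of $\log B$, for all alternatives at once. If the statistic may be misspecified, the deterministic cost is of the exact order $B\log B/\varepsilon^2$. The upper bounds do not depend on the group or the sample size, and rest on existence proofs. For permutations and sign-flips, we give a somewhat costlier valid procedure that runs in time polynomial in the sample size for fixed $B$ and $\varepsilon$.

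**Keywords:** permutation test, group invariance, post-hoc p-value, e-value, derandomization, query complexity.

## 1 Introduction

Consider data $Y$, a finite group $\mathcal G$ that acts on its sample space, and the hypothesis

$$H_0: Y \text{ is } \mathcal G \text{ invariant}.$$

The main examples are permutations, which give exchangeability, and sign-flips, which give symmetry. Koning [2024] shows that the exact post-hoc p-values for $H_0$ are the reciprocals of the e-values

$$\mathfrak e_T(Y)=\frac{T(Y)}{\mathbb E_{\overline G}T(\overline GY)},\qquad \overline G\sim\mathrm{Unif}(\mathcal G),\tag{1}$$

where $T$ is a non-negative statistic. The *e-power* $\mathbb E^{\mathbb Q}\log\mathfrak e_T$ against an alternative $\mathbb Q$ is largest if $T$ is its density with respect to an invariant measure.

For $n$ exchangeable observations, the denominator of (1) has $n!$ terms. Section 2.5 of Koning [2024] proposes two ways out. Random draws from the group work against every alternative, but two analysts with the same data then report different evidence. A small subgroup gives a reproducible answer, but is blind to every alternative that is invariant under that subgroup.

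We ask whether a single procedure can be cheap, deterministic, valid for every statistic and nearly as powerful as the entire group against every alternative.

### 1.1 Methodological contributions

Such a procedure exists. We cut the orbit into small blocks in several fixed ways, compute an exact e-value in each block that contains the data, and average the results.

Our main result, Theorem 1, counts the evaluations of $T$ that are needed to lose at most $\varepsilon$ in e-power, apart from the likelihood ratio in excess of $B$. For $B\ge256$, $1/B\le\varepsilon\le1/40$ and large orbits, the orders are as follows.

| | $T$ is the density of the alternative | $T$ is arbitrary |
|---|---|---|
| Randomized | $B/\varepsilon$ | $B/\varepsilon$ |
| Deterministic | between $B/\varepsilon$ and $(B/\varepsilon)\log^{12}B$ | $B\log B/\varepsilon^2$ |

The lower bounds cover all procedures, including those that choose their evaluations adaptively. So, for the log-optimal statistic, randomness saves at most logarithmic factors. Under misspecification, it saves a factor of the exact order $\log B/\varepsilon$.

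The same blocks yield a deterministic level $\alpha$ test with $O(\alpha^{-1}\log\alpha^{-1})$ evaluations. It retains any fixed fraction below one of the power of the full test, if the likelihood ratio is non-decreasing in the statistic (Theorem 5).

### 1.2 Technical contributions

A natural first attempt is to estimate the denominator of (1) by a fixed weighted average. For symmetric weights, we show that this is valid on every sample space if and only if the weights are positive definite (Theorem 2). However, all such weights with small support have blind spots (Proposition 2).

We therefore work with blocks. If each block shares out its evidence in proportion to $T$, the loss is bounded by an entropy. We control this entropy for all alternatives simultaneously, without a bound on their likelihood ratios.

Reaching the rate $1/\varepsilon$ takes a different e-value, in which the points of a block share the evidence according to their chances of winning a race. Its bias is exponentially small. Moreover, it is an integral of multilinear functions, which reduces a statement about all alternatives to one about sparse sets.

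Our results have three limitations. We do not determine the power of $\log B$ in the lower left cell of the table. Our constants are far too large for practical use. Finally, the blocks behind the table are only shown to exist: the polynomial-time version in Theorem 6 uses of the order $B\log^2B/\varepsilon^3$ evaluations.

### 1.3 Related literature

Random permutations were studied by Dwass [1957] and Hemerik and Goeman [2018], and subgroups by Chung and Fraser [1958]. Koning and Hemerik [2023] design subgroups for a given statistic and alternative. Ramdas et al. [2023] obtain deterministic p-values from arbitrary sets of permutations, valid up to a factor of two, and leave their power for future work. A later version of Koning [2024] proves that Monte Carlo e-values are valid, and Dombowsky et al. [2026] study Markov chain analogues. To our knowledge, no cheap deterministic procedure was known to approach the power of the full group against all alternatives.

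Several of our tools come from the theory of pseudorandomness. The partitions in Section 4.1 are relatives of strong extractors [Radhakrishnan and Ta-Shma, 2000, Agrawal, 2019] and conductors [Capalbo et al., 2002]. Lemma 2 is an existence result of the usual kind for such objects, and Theorem 6 follows the zig-zag idea. The lower bounds adapt the change of measure used for samplers by Canetti et al. [1995]. Extractors and samplers pay $1/\varepsilon^2$ for accuracy $\varepsilon$, which is the cost that Theorem 4 avoids.

Ranking units by a uniform variable divided by a weight is known as priority sampling [Duffield et al., 2007], and is related to the Poisson functional representation [Li and El Gamal, 2018]. The sufficiency in Theorem 2 is a form of a spectral radius inequality of Friedland and Karlin [1975].

### 1.4 Notation and underlying assumptions

The group is finite and acts measurably on a standard Borel space. We number the points of each orbit using a fixed Borel total order. Ties in the data are allowed.

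Validity and e-power can both be studied conditionally on the orbit, so we fix an orbit $O$ with $N$ points. We write $\mathbb E$ for the uniform average over $O$ and $\mathbb E_A$ for the average over $A\subseteq O$. We always put $a=|A|/N$. An alternative $\mathbb Q$ on $O$ has likelihood ratio $q=N\mathbb Q$.

Let $D(x)=x\log x-x+1$ and $\mathrm{Ent}(f)=\mathbb ED(f)$, which equals $\mathbb E f\log f$ if $\mathbb Ef=1$. We write $\operatorname{av}_i$ for an average over $i$, put $\log_+=\max(\log,0)$, and use $0/0=1$ in e-values. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Procedures and their accuracy

### 2.1 Definitions

A statistic is a function $T\ge0$ with $\mathbb ET>0$, so that (1) reads $\mathfrak e_T=T/\mathbb ET$.

**Definition 1 (Procedure).** *A procedure with $M$ evaluations receives the data $y$. It evaluates $T$ at $y$ and at no more than $M-1$ further points, which it may choose adaptively, and returns $\mathfrak e(y)\ge0$. It is deterministic if it uses no random numbers. It is valid if $\mathbb E\mathfrak e\le1$ for every statistic and orbit, and exact if equality always holds.*

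For randomized procedures, expectations also run over the random numbers. If a procedure is valid, then $1/\mathfrak e$ is a post-hoc p-value for $H_0$.

**Definition 2 (Accuracy).** *A procedure is $(B,\varepsilon)$-accurate if, on every orbit,*

$$\mathbb E^{\mathbb Q}\log\frac{\mathfrak e_T}{\mathfrak e}\le\mathbb E^{\mathbb Q}\log_+\frac qB+\varepsilon\tag{2}$$

*for every $\mathbb Q$ and every $T$ that is positive on the support of $\mathbb Q$. It is $(B,\varepsilon)$-accurate for likelihood ratios if (2) holds whenever $T$ is proportional to $q$.*

We call the left-hand side of (2) the *loss*. If $T\propto q$, then (2) says that the e-power is at least $\mathbb E^{\mathbb Q}\log\min(q,B)-\varepsilon$. The procedure is not told the constant of proportionality.

**Example 1 (Gaussian location shift).** For exchangeability against $\mathcal N(\mu,I)$, the statistic $T(y)=\exp(\mu'y)$ is proportional to $q$ on each orbit. Here $n!\,\mathbb ET$ is the permanent of the matrix with entries $\exp(\mu_iy_j)$.

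### 2.2 The Monte Carlo benchmark

The Monte Carlo procedure draws $Y_2,\dots,Y_M$ independently and uniformly from the orbit, puts $Y_1=y$, and returns $MT(y)/\sum_jT(Y_j)$. It is exact by symmetry.

**Proposition 1.** *The loss of the Monte Carlo procedure is at most $\mathbb E^{\mathbb Q}\log(1+q/M)$, so that it is $(B,B/M)$-accurate for every $B>0$. If $T\propto q$, its loss is at least $\mathbb E^{\mathbb Q}\log_+(q/(eM))$.*

All proofs that are not given in the text are in Appendix A.

### 2.3 Main result

**Theorem 1.** *Let $B\ge256$ and $1/B\le\varepsilon\le1/40$. For every finite group action, there exist exact procedures that are*

1. *randomized and $(B,\varepsilon)$-accurate, with $\lceil B/\varepsilon\rceil$ evaluations;*
2. *deterministic and $(B,\varepsilon)$-accurate for likelihood ratios, with at most $C(B/\varepsilon)\log^{12}B$ evaluations;*
3. *deterministic and $(B,\varepsilon)$-accurate, with at most $CB\log B/\varepsilon^2$ evaluations.*

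*Conversely, suppose some orbit is sufficiently large in terms of $B$ and $\varepsilon$. Then every valid procedure with the accuracy in 1 or 2 needs $B/(C\varepsilon)$ evaluations. Every valid deterministic procedure with the accuracy in 3 needs $B\log B/(C\varepsilon^2)$ evaluations.*

Theorem 1 is the combination of Proposition 1 and Theorems 3, 4 and 7.

## 3 Fixed weights for the normalization constant

Let $\mu$ be a probability distribution on $\mathcal G$ with $\mu(G)=\mu(G^{-1})$. Consider

$$\mathfrak e^\mu=T/KT,\qquad KT(y)=\sum_G\mu(G)T(Gy).$$

We call $\mu$ positive definite if the matrix $(\mu(GH^{-1}))_{G,H}$ is positive semidefinite.

**Theorem 2.** *If $\mu$ is positive definite, then $\mathfrak e^\mu$ is valid. The converse holds if the group acts freely on some orbit.*

Validity therefore does not require a subgroup. For example, any symmetric weights that put mass at least $1/2$ on the identity are valid. Power is another matter.

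**Proposition 2.** *Let $\mu$ be positive definite and supported on $M$ elements, and let $\delta\in(0,1]$. On every orbit there is an alternative such that, with $T=q$,*

$$\mathbb E^{\mathbb Q}\log\mathfrak e_T\ge\log N-\frac{2\log^2(eM)}\delta,\qquad\mathbb E^{\mathbb Q}\log\mathfrak e^\mu\le\delta.$$

For permutations of $n$ distinct observations and $M$ polynomial in $n$, nearly all of the available evidence $\log n!$ is lost. This holds even if the weights come from an expander graph.

## 4 Deterministic post-hoc p-values from partitions

Fix $c$ partitions of $O$. Let $\beta_i(y)$ be the block of the $i$th partition that contains $y$, and let $\Pi_if(y)$ be the average of $f$ over it. The partitions refer only to the numbering of the orbit, and do not depend on $T$ or $\mathbb Q$.

### 4.1 First approach: sharing by ratios

Our first procedure returns

$$\mathfrak e=\operatorname{av}_i\frac T{\Pi_iT}.\tag{3}$$

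**Lemma 1.** *Procedure (3) is exact, and its loss is at most $\operatorname{av}_i\mathrm{Ent}(\Pi_iq)$.*

*Proof.* Each ratio averages to one on each block. Normalize $\mathbb ET=1$. By concavity of the logarithm, the loss is at most $\operatorname{av}_i\mathbb E[q\log\Pi_iT]=\operatorname{av}_i\mathbb E[\Pi_iq\log\Pi_iT]$. Now apply Gibbs' inequality. □

This bound does not involve $T$. It is small if no set clusters within the blocks of many partitions. Let $\kappa=e^{11}$.

**Definition 3 (Spreading).** *Partitions with blocks of size at most $2b$ are $(b,\eta)$-spreading if, for every non-empty set $A$,*

$$\operatorname{av}_i\mathbb E_A\log\Pi_i1_A\le\log(a+\kappa/b)+\eta.\tag{4}$$

**Lemma 2.** *Let $b\ge3$ be an integer, $\eta\in(0,1]$ and $N\ge b\log b$. There exist $\lceil8\log b/\eta\rceil$ partitions that are $(b,\eta)$-spreading, even with $e^{10}$ in place of $\kappa$.*

Condition (4) concerns only uniform distributions on sets. The next result shows that it controls all alternatives.

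**Theorem 3.** *Let $B\ge2$ and $\varepsilon\in(0,1]$. If $b\ge CB/\varepsilon$ and the partitions are $(b,\varepsilon/24)$-spreading, then (3) is $(B,\varepsilon)$-accurate. Hence, an exact deterministic $(B,\varepsilon)$-accurate procedure exists with at most $CB\log(B/\varepsilon)/\varepsilon^2$ evaluations.*

Taking $B=eM$ and applying the last part of Proposition 1 gives a comparison for each individual alternative.

**Corollary 1.** *For $M\ge2$ and $\varepsilon\in(0,1]$, there is an exact deterministic procedure with at most $CM\log(M/\varepsilon)/\varepsilon^2$ evaluations that has the following property. For every alternative and $T\propto q$, its e-power is at least that of the Monte Carlo procedure with $M$ evaluations, minus $\varepsilon$.*

### 4.2 Second approach: sharing by a race

In (3), a point appears in its own denominator. This causes a bias that is not reduced by adding partitions, so we change how a block shares out its evidence.

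Imagine that each point $z$ of a block $\beta$ finishes at time $U_z/T(z)$, where the $U_z$ are independent and uniform on $[0,1]$. We give $y$ its probability of finishing first, multiplied by $|\beta|$:

$$r_\beta(y)=|\beta|\,T(y)\int_0^{1/\max_\beta T}\prod_{z\in\beta\setminus\{y\}}(1-sT(z))\,ds.$$

If $T$ vanishes on $\beta$, we put $r_\beta=1$. No random numbers are drawn, as this is the integral of a polynomial. For $\theta\in(0,1)$, our second procedure returns

$$\mathfrak e(y)=\theta+(1-\theta)\operatorname{av}_ir_{\beta_i(y)}(y).\tag{5}$$

It is unchanged if $T$ is rescaled. It is exact because the winning probabilities in each block sum to one.

**Example 2 (Bias of the race).** Suppose $T=q\le B$, and that the other points of the block are drawn independently and uniformly from the orbit. Restricting the integral to $s\le1/B$ shows that the expected value of $r_\beta(y)$ is at least $q(y)\{1-(1-1/B)^{|\beta|}\}$. Blocks of size $B\log(1/\varepsilon)$ therefore leave a relative shortfall of at most $\varepsilon$.

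**Theorem 4.** *Let $B\ge256$ and $1/B\le\varepsilon\le1/40$. On every orbit, either (1) or a procedure of the form (5) is $(B,\varepsilon)$-accurate for likelihood ratios and uses at most $C(B/\varepsilon)\log^{12}B$ evaluations.*

At a typical point, the proof only controls the relative error of (5) to about $\sqrt\varepsilon$. Exactness makes these errors cancel to first order under $\mathbb Q$, so that only their square enters the loss. This is where $T\propto q$ is used.

### 4.3 Traditional tests

Let $T$ now be real-valued. Order the orbit by decreasing $T$, breaking ties by the numbering. The non-randomized full-group test rejects at the first $\lfloor\alpha N\rfloor$ points. Our test rejects at $y$ if, in at least a fraction $1-\delta$ of the partitions, the rank of $y$ in its block is at most $(1-\delta)\alpha$ times the size of the block.

**Theorem 5.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for $\alpha\in(0,1/2]$, a deterministic test with at most $C_\varepsilon\alpha^{-1}\log\alpha^{-1}$ evaluations has size at most $\alpha$ for every statistic. Whenever $q$ is a non-decreasing function of $T$, its power is at least $1-\varepsilon$ times that of the non-randomized full-group test.*

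### 4.4 Computing the blocks

Lemma 2 does not say how to locate a block within a huge orbit.**Theorem 6.** *Consider permutations or sign-flips of $n$ real observations, and fix $B\ge2$ and $\varepsilon\in(0,1]$. There is a valid deterministic $(B,\varepsilon)$-accurate procedure with at most $CB\log^2(B/\varepsilon)/\varepsilon^3$ evaluations, whose evaluation points can be computed in time polynomial in $n$.*

The procedure uses a large finite table that depends only on $B$ and $\varepsilon$.

## 5 Lower bounds

**Theorem 7.** *Let $B\ge256$ and $0<\varepsilon\le1/40$, and suppose some orbit is sufficiently large in terms of $B$ and $\varepsilon$. Consider a valid procedure with $M$ evaluations.*

1. *If it is $(B,\varepsilon)$-accurate for likelihood ratios, then $M\ge B/(52\varepsilon)$.*
2. *If it is deterministic and $(B,\varepsilon)$-accurate, then $M\ge B\log B/(12000\,\varepsilon^2)$.*

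Both proofs use only alternatives with $q\le B$. The reason for the second bound is that a deterministic procedure overestimates the normalization constant at a fixed set of points. An alternative can concentrate on this set, unless it makes up less than a fraction $1/B$ of the orbit.

**Remark 1.** Two questions remain. We do not know whether any logarithmic factor is needed in Theorem 4. Moreover, our blocks need not be orbits of subgroups, and we do not know whether a few subgroups of permutations can attain the same rates.

## A Omitted proofs

### A.1 Proof of Proposition 1

Normalize $\mathbb ET=1$. Let $Y_1,\dots,Y_M$ be independent and uniform, and let $\bar T$ and $\bar q$ be the sample averages. By symmetry, Gibbs' inequality and Jensen's inequality given $Y_1$, the loss is

$$\mathbb E[q(Y_1)\log\bar T]=\mathbb E[\bar q\log\bar T]\le\mathbb E[\bar q\log\bar q]=\mathbb E[q(Y_1)\log\bar q]\le\mathbb E^{\mathbb Q}\log(1+q/M).$$

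Moreover, $\log(1+q/M)\le\log_+(q/B)+B/M$.

If $T=q$, the loss equals $\mathbb ED(\bar q)$. The function $F(x)=x\log_+(x/e)$ is superadditive and at most $D$. So the loss is at least $M\,\mathbb EF(q/M)$, which is the stated bound. □

### A.2 Proof of Theorem 2

Use the inner product $\langle f,g\rangle=\mathbb Efg$. The matrix $K$ is symmetric and stochastic. If $\mu$ is positive definite, then $K$ is positive semidefinite, because for any $y\in O$,

$$\langle f,Kf\rangle=|\mathcal G|^{-1}\sum_{G,H}f(Gy)\mu(GH^{-1})f(Hy).$$

Applying this to $f-\mathbb Ef$ gives $\langle f,Kf\rangle\ge(\mathbb Ef)^2$.

Let $T>0$ and $f=T/KT$. The inequality $2f(y)f(z)\le f(y)^2T(z)/T(y)+f(z)^2T(y)/T(z)$ gives

$$(\mathbb Ef)^2\le\langle f,Kf\rangle\le\mathbb E[f^2KT/T]=\mathbb Ef.$$

Hence $\mathbb Ef\le1$. For $T\ge0$, apply this to $T+t$ and let $t\downarrow0$.

Conversely, suppose $\mu$ is not positive definite. On a free orbit, $K$ then has an eigenvector $h$ with eigenvalue $\lambda<0$, and $\mathbb Eh=0$. For $T=1+th$,

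$$\mathbb E[T/KT]=1+t^2\lambda(\lambda-1)\mathbb Eh^2+O(t^3),$$

which exceeds one for small $t\ne0$. □

### A.3 Proof of Proposition 2

Positive definite weights are largest at the identity, so $KT\ge T/M$. Fix $o\in O$, let $1-r=\delta/(2\log(eM))$, and put

$$T=\sum_{j\ge0}r^jK^j1_{\{o\}},\qquad\mathbb Q=(1-r)T.$$

Then $T\propto q$ and $T=1_{\{o\}}+rKT$, so only $o$ contributes positively to the e-power of $\mathfrak e^\mu$. With $t=T(o)$, we have $KT(o)\ge\max(t/M,t-1)$. Therefore $t\log(t/KT(o))$ is at most $2\log M$ if $t\le2$, and at most $2$ otherwise. The e-power is thus at most $2(1-r)\log(eM)=\delta$.

The distribution $\mathbb Q$ is that of a walk with a geometric number of steps, each having $M$ choices. The mean and the entropy of the number of steps are both at most $1/(1-r)$. So the Shannon entropy of $\mathbb Q$ is at most $\log(eM)/(1-r)$. The e-power of $\mathfrak e_T$ is $\log N$ minus this entropy. □

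### A.4 Proof of Lemma 2

Draw $c=\lceil8\log b/\eta\rceil$ independent uniform partitions into $R=\lfloor N/b\rfloor$ blocks, with prescribed sizes in $[b,2b]$. Fix a set $A$ of size $k$, and let $x=1/(ab)$. There are at most $(ebx)^k$ such sets. We show that (4) fails for one of them with probability at most $4^{-k}$. Summing over $k$ then proves the lemma.

*Case $x\le1$.* For one partition, let $n_j$ be the number of points of $A$ in block $j$, and $\lambda_j$ its mean. Then

$$S:=k\,\mathbb E_A\log(\Pi1_A/a)=\sum_j\lambda_jD(n_j/\lambda_j).$$

The $n_j$ are distributed as independent binomials with success probability $a$, conditioned on having sum $k$. This condition has probability at least $1/(N+1)$, as $k$ is the mode of the sum. Before conditioning, Chernoff's bound shows that each summand exceeds $t$ with probability at most $2e^{-t}$. Hence the expectation of $e^{S/2}$ is at most $(N+1)3^R$. This is at most $e^{5N/b}=e^{5kx}$, since $N\ge b\log b$.

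It follows that $\operatorname{av}_iS_i/k>10x+\eta$ has probability at most $e^{-ck\eta/2}\le b^{-4k}\le(4eb)^{-k}$. By concavity, $10x\le\log(1+e^{10}x)$ on $[0,1]$. This proves the claim.

*Case $x>1$.* In each partition, place the points of $A$ one at a time. For each placement, let $\nu$ be the number of earlier points of $A$ in the same block. Given the past, $\nu$ has mean at most $2bk/(N-k)\le4/x$, and $1+\nu\le2b$. With $\gamma=\max\{1,\log x/\log(2b)\}$, the conditional mean of $(1+\nu)^\gamma$ is therefore at most $5$.

So the sum of $\log(1+\nu)$ over all $ck$ placements exceeds $3ck$ with probability at most

$$(5e^{-3\gamma})^{ck}\le e^{-\gamma ck}\le(8eb^2)^{-\gamma k}\le(4ebx)^{-k}.$$

This sum equals the sum of $\log n_j!$ over all blocks. As $n\log n\le\log n!+n$, outside this event we have $\operatorname{av}_i\mathbb E_A\log\Pi_i1_A\le4-\log b$, which implies (4). □

### A.5 Proof of Theorem 3

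We start with two consequences of spreading, for $\eta\le1$.

First, let $L\ge1$ and let $f\le2L$ be a likelihood ratio. Then $f$ is a convex combination of functions $1_A/a$ with $|A|=\max\{1,\lfloor N/(2L)\rfloor\}$, for which $a\ge1/(4L)$. By convexity and (4),

$$\operatorname{av}_i\mathrm{Ent}(\Pi_if)\le4\kappa L/b+\eta.\tag{6}$$

Second, let $s_A=a+\kappa/b$. We have $\mathbb E_A[a/\Pi_i1_A]\le1$, and $\Pi_i1_A\ge1/(2b)$ on $A$. Using $\log_+x\le\log x+\log(1+1/x)$ and Jensen's inequality,

$$\operatorname{av}_i\mathbb E_A\log_+(\Pi_i1_A/s_A)\le\eta+\log(2+2\kappa)\le13.\tag{7}$$

Now let $1\le L\le b/\kappa$. Split $q=q_l+q_h$ with $q_h=q1\{q>L\}$, and let $\delta=\mathbb Eq_h$. For one partition, put $x=\Pi q_l$, $t=\Pi q_h$ and $v=x+\delta$. Convexity of $D$ gives

$$D(x+t)\le D(x)+t\log(x+t)\le D(x)+t\log(1+t)+\frac{xt}{1+t}.$$

The last term is at most $2t+(x-2)_+\le2t+2D(x)$.

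We also have $D(x)\le4D(v)+2\delta$. This is clear if $x\ge1$. If $x<1$, use $D(x)\le(1-x)^2\le2(1-v)_+^2+2\delta^2$ and $(1-v)_+^2\le2D(v)$. Hence

$$\mathrm{Ent}(\Pi q)\le12\,\mathrm{Ent}(v)+8\delta+\mathbb E[t\log(1+t)].\tag{8}$$

The first term is controlled by (6) with $f=q_l+\delta$.

For the last term, rank each block by decreasing $q$. Let $u(y)$ be the rank of $y$ divided by the size of its block, and let $g=L/(1+Lu)^2$. Then $\Pi g\le\int_0^1L(1+Lu)^{-2}du\le1$. The function $t\log(1+t)$ is convex and vanishes at zero, so Jensen's inequality with weights $g$ gives

$$\mathbb E[t\log(1+t)]\le\mathbb E[q_h\log(1+q_h/g)]\le\mathbb E[q_h\log(2q/L)]+2\,\mathbb E[q_h\log(1+Lu)].$$

Write $q_h$ as the integral over $\tau>0$ of the indicators of $A=\{q_h>\tau\}$. Each such set has $s_A\le2/L$, and $u\le\Pi1_A$ on $A$. So on $A$,

$$\log(1+Lu)\le\log3+\log_+(\Pi1_A/s_A).$$

By (7), $\mathbb E[q_h\log(1+Lu)]$ is at most $15\delta$ on average over the partitions. Substituting into (8),

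$$\operatorname{av}_i\mathrm{Ent}(\Pi_iq)\le\mathbb E[q_h\{\log(q/L)+39\}]+48\kappa L/b+12\eta.$$

Take $L=e^{39}B$, $b\ge96\kappa L/\varepsilon$ and $\eta=\varepsilon/24$. Lemma 1 gives (2).

For the number of evaluations, take the smallest such integer $b$, and $c$ as in Lemma 2. If $N\le2bc$, compute (1). Otherwise Lemma 2 applies, and (3) uses at most $2bc$ evaluations. □

### A.6 Proof of Theorem 4

Let $\ell=\lceil C_0\log B\rceil$ for a large absolute constant $C_0$. The constants $C$ below do not depend on $C_0$. Put

$$\theta=\varepsilon/\ell^4,\qquad c=\lceil\ell^5/\theta\rceil,\qquad b_0=\lceil\ell^3B\rceil,\qquad L=\ell B.$$

If $N\le b_0c$, compute (1). Otherwise let $R=\lfloor N/b_0\rfloor\ge c$ and $b=N/R\in[b_0,2b_0]$. We use $c$ partitions into $R$ blocks whose sizes are within one of $b$. This takes $O(B\ell^{12}/\varepsilon)$ evaluations. For large $C_0$, each of $\log(eb)$, $\log(e\ell^2/\theta)$ and $\log(L/\theta)$ is at most $\ell/16$.

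For $Z\subseteq O$, let $\zeta=|Z|/R$, and let $X_Z(y)$ be the fraction of the blocks $\beta_1(y),\dots,\beta_c(y)$ that are disjoint from $Z$.

**Lemma 3.** *The partitions can be chosen so that the following hold for every $Z$.*

*(a) If $\zeta\le2\ell$, $0\le f\le b$ and $\mathbb Ef\le1$, then $\mathbb E[f1_{Z^c}(X_Z-e^{-\zeta})^2]\le\theta$.*

*(b) If $\zeta\ge\ell/4$, then at most a fraction $\theta$ of all $cR$ blocks is disjoint from $Z$.*

*(c) If $\zeta\le1/100$, then at most $\theta|Z|$ points $y\notin Z$ have $X_Z(y)<1/2$.*

*Proof.* Draw the partitions independently, each by a uniform assignment of the points to $N$ slots that are grouped into blocks. We show that each property fails with a probability that tends to zero as $C_0$ grows. There are at most $e^{\ell^2R}$ sets with $\zeta\le2\ell$.

(a) Fix $Z$. Let $\pi_i$ be the fraction of the slots not occupied by $Z$ that lie in blocks disjoint from $Z$, and let $\bar\pi=\operatorname{av}_i\pi_i$. The mean of $\pi_i$ is an average, over the block sizes $h$, of

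$$\prod_{j=1}^{h-1}\Big(1-\frac{|Z|}{N-j}\Big)=\exp\Big\{-\zeta\Big(1+O\Big(\frac{1+\zeta}b+\frac1R\Big)\Big)\Big\}.$$

So it differs from $e^{-\zeta}$ by at most $C(1/b+1/R)\le\sqrt{\theta/\ell}$.

Moving one point of $Z$ changes $\pi_i$ by at most $4/R$. Revealing the $c|Z|$ slots of $Z$ one at a time, Azuma's inequality gives

$$|\bar\pi-e^{-\zeta}|\le2\sqrt{\theta/\ell}\tag{9}$$

except with probability $2\exp\{-c\theta R/(64\ell^2)\}\le2e^{-\ell^3R/64}$. A union bound makes (9) hold for all $Z$.

Next, condition on the slots of $Z$, and fix $A\subseteq Z^c$ of size $k\le R$. By Hoeffding's inequality for sampling without replacement,

$$|\mathbb E_AX_Z-\bar\pi|^2\le\theta R/(\ell^2k)$$

except with probability $2e^{-2c\theta R/\ell^2}\le2e^{-2\ell^3R}$. There are at most $e^{2\ell^2R}$ pairs $(Z,A)$, so this also holds for all of them.

Among the $k$ largest deviations $X_Z-\bar\pi$ in absolute value on $Z^c$, at least half have the same sign. So for $k\le R$, the $k$th largest squared deviation is at most $\min\{1,2\theta R/(\ell^2k)\}$. The $R$ largest therefore sum to at most $2\theta R/\ell$. As $f\le N/R$ and $\mathbb Ef\le1$, we obtain $\mathbb E[f1_{Z^c}(X_Z-\bar\pi)^2]\le2\theta/\ell$. Together with (9), this gives (a).

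(b) It suffices to take $|Z|=\lceil\ell R/4\rceil$. Let $k=\lceil\theta cR\rceil$. Any $k$ given blocks are all disjoint from $Z$ with probability at most $e^{-k|Z|/(2R)}\le e^{-k\ell/8}$. There are at most $(e/\theta)^k\le e^{k\ell/16}$ choices of blocks. Since $k\ge\ell^5R$, a union bound over the blocks and $Z$ finishes the argument.

(c) The claim is trivial for empty $Z$. Otherwise, fix $A\subseteq Z^c$ of size $k=\lfloor\theta|Z|\rfloor+1\le|Z|$. Place $Z$ first. Each of the $ck$ placements of a point of $A$ then lands in a block that meets $Z$ with conditional probability at most $2\zeta$. More than half of them do so with probability at most

$$2^{ck}(2\zeta)^{ck/2}\le\zeta^{ck/4}\le\zeta^{\ell^5|Z|/4}.$$

There are at most $(eb/\zeta)^{2|Z|}\le\zeta^{-\ell|Z|}$ pairs $(Z,A)$ of these sizes. Summing over $|Z|\ge1$ proves (c). □

We fix such partitions and take $T=q$. As before, let $q_h=q1\{q>L\}$, $q_l=q-q_h$ and $\delta=\mathbb Eq_h$. Call a point in the support of $\mathbb Q$ heavy if $q>L$, and light otherwise.

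*Step 1: reduction to random sets.* For $0\le\sigma\le\ell$, define

$$p_\sigma=\min(1,\sigma q/b),\qquad V_\sigma(y)=\operatorname{av}_i\prod_{z\in\beta_i(y)\setminus\{y\}}(1-p_\sigma(z)),\qquad w(y)=\int_0^{\min(\ell,\,b/q(y))}V_\sigma(y)\,d\sigma.$$

Substituting $s=\sigma/b$ in the race gives

$$\mathfrak e\ge\max\{\theta,\ (1-\theta)(1-1/b)\,qw\}.\tag{10}$$

Let $Z_\sigma$ contain each point $z$ independently with probability $p_\sigma(z)$. Its $\zeta$ has mean

$$m(\sigma)=\mathbb E\min(b,\sigma q)\in[(1-\delta)\sigma,\sigma]$$

and variance at most $\ell/R\le\theta/\ell^4$. If $p_\sigma(y)\le1/2$, then $V_\sigma(y)$ is the conditional mean of $X_{Z_\sigma}(y)$ given $y\notin Z_\sigma$, an event of probability at least $1/2$.

Let $f$ be as in Lemma 3(a) and supported on $\{p_\sigma\le1/2\}$. Jensen's and Chebyshev's inequalities give

$$\mathbb E[f(V_\sigma-e^{-m(\sigma)})^2]\le2\{2\theta+2\operatorname{Var}\zeta+\Pr(\zeta>2\ell)\}\le10\theta.\tag{11}$$

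Put $w^*=\int_0^\ell e^{-m(\sigma)}d\sigma$, so that $1-e^{-\ell}\le w^*\le1/(1-\delta)$. Applying (11) to $f=q_l$ and using Minkowski's inequality,

$$\mathbb E[q_l(w-w^*)^2]\le10\theta\ell^2.\tag{12}$$

*Step 2: first-order cancellation.* Suppose $\delta\le1/2$. Differentiating $\prod_{z\in\beta}(1-p_\sigma(z))$ in $\sigma$ and integrating over $[0,\ell]$ gives

$$1-\mathbb E[qw]=\frac1{cR}\sum_\beta\prod_{z\in\beta}(1-p_\ell(z)).$$

The right-hand side is the expected fraction of blocks that are disjoint from $Z_\ell$. Since $m(\ell)\ge\ell/2$, it is at most $2\theta$ by Lemma 3(b) and Chebyshev's inequality.

Next, we bound the share of the heavy points. As $V_\sigma$ is non-increasing in $\sigma$,

$$w\le2\int_0^\ell V_\sigma1\{p_\sigma\le1/2\}\,d\sigma.$$

The range $\sigma\le1$ contributes at most $2\delta$ to $\mathbb E[q_hw]$. For $\sigma\ge1$, (11) applies to $f=q_h1\{p_\sigma\le1/2\}$, and gives $\mathbb E[fV_\sigma]\le\delta e^{-\sigma/2}+\sqrt{10\delta\theta}$. Hence $\mathbb E[q_hw]\le7\delta+10\theta\ell^2$, and

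$$\mathbb E[q_l(1-w)]\le1-\mathbb E[qw]+\mathbb E[q_hw]\le C\delta+C\theta\ell^2.\tag{13}$$

*Step 3: loss at light points.* By (12), the light points with $w<1/2$ have $\mathbb Q$-mass at most $C\theta\ell^2$. At these points, $\log(q/\mathfrak e)\le\log(L/\theta)\le\ell$.

For $w\ge1/2$ we have $-\log w\le(1-w)+(1-w)^2$, and the right-hand side is positive for $w<1/2$. If $\delta\le1/2$, then $|w^*-1|\le2\delta+\theta$, so (10), (12) and (13) give

$$\mathbb E[q_l\log(q/\mathfrak e)]\le C\delta+C\theta\ell^3+2/b.\tag{14}$$

If $\delta>1/2$, then (14) follows directly from $\log(q/\mathfrak e)\le\log4$ on $\{w\ge1/2\}$.

*Step 4: loss at heavy points.* For $j\ge0$, let

$$H_j=\{2^jL<q\le2^{j+1}L\},\qquad\sigma_j=2^{-j}/400,\qquad Z^j=Z_{\sigma_j}\cap\{q>2^j\}.$$

Call $y\in H_j$ bad if the event $\{y\notin Z^j,\ X_{Z^j}(y)<1/2\}$ has probability above $1/4$, and good otherwise.

On $H_j$ we have $p_{\sigma_j}\le1/2$, so at a good point the mean of $X_{Z^j}(y)$ is at least $1/8$. In each block, $p_{\sigma_j}$ sums to at most $1/2$ over the points with $q\le2^j$. Hence $V_{\sigma_j}(y)\ge1/16$ and $w(y)\ge\sigma_j/16$. By (10), $\mathfrak e(y)\ge L/12800$ at every good point.

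The mean of $|Z^j|/R$ is at most $1/400$, so it exceeds $1/100$ with probability at most $\theta$. Lemma 3(c) and Markov's inequality now give

$$\mathbb Q(\text{bad})\le4\theta+8\theta L\,\mathbb E\sum_{j:\,2^j<q}\min(2^j,q/b).$$

The terms with $2^j\le q/b$ sum to at most $2q/b$, and there are at most $1+\log_2b$ other terms. So $\mathbb Q(\text{bad})\le4\theta+8\theta L\ell/b\le5\theta$. Using $\mathfrak e\ge\theta$ at the bad points and $L=\ell B$,

$$\mathbb E[q_h\log(q/\mathfrak e)]\le\mathbb E[q_h\log(q/B)]-\delta\log(\ell/12800)+C\theta\ell.\tag{15}$$

Add (14) and (15). For large $C_0$, the coefficient of $\delta$ is negative and $C\theta\ell^3+2/b\le\varepsilon$. This proves (2). □

### A.7 Proof of Theorem 5

Let $\delta=\varepsilon/4$, and let $\gamma>0$ be small in terms of $\delta$. Take $b=\lceil\kappa/(\gamma^2\alpha)\rceil$, $\eta=\gamma$ and $c$ as in Lemma 2. If $N\le2bc$, use the full-group test. Otherwise use the test of Section 4.3 with spreading partitions. In each partition, at most a fraction $(1-\delta)\alpha$ of the points satisfies the rank condition. So the size is at most $\alpha$, by Markov's inequality.

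Let $A$ be an initial segment of the ordered orbit with $a\le(1-2\delta)\alpha$. Call a pair $(y,i)$ with $y\in A$ crowded if $\Pi_i1_A(y)>(1-\delta)\alpha$. We claim that at most a fraction $\delta^2$ of these pairs is crowded.

If $a<\gamma\alpha$, then $s_A\le2\gamma\alpha$, and (7) bounds the fraction by $13/\log(1/(4\gamma))$. If $a\ge\gamma\alpha$, put $u_i=\Pi_i1_A/a$, so that $\operatorname{av}_i\mathrm{Ent}(u_i)\le2\gamma$ by (4). The fraction is then at most

$$\operatorname{av}_i\mathbb E[u_i1\{u_i\ge1+\delta\}]\le2\gamma(1+\delta)/D(1+\delta).$$

Both bounds are below $\delta^2$ for small $\gamma$.

By Markov's inequality, the test rejects on at least a fraction $1-\delta$ of $A$. For small $\gamma$ we also have $\alpha N\ge1/\delta$. Hence, for every $k$, the test rejects at no fewer than $(1-4\delta)\min(k,\alpha N)$ of the first $k$ points. As $q$ is non-increasing along the order, $\mathbb Q$ is a mixture of uniform distributions on initial segments. This gives the power bound. □

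### A.8 Proof of Theorem 6

We use the Gabber–Galil expanders [Hoory et al., 2006, Theorem 8.2]. For every $m$, there are eight explicit affine permutations of $\mathbb Z_m^2$ whose average has norm at most $5\sqrt2/8$ on functions with mean zero. Taking products of a suitable length, we obtain $d$ permutations whose average $K$ has norm at most $1/b$ on these functions. Here $d\ge b\log b$ depends only on $b$.

Choose $b$ as in Theorem 3 for the cap $4B$. Let $\eta=\varepsilon/48$, $k=\lceil\log b/\eta\rceil$ and $W=\{1,\dots,d\}^{k-1}$. By exhaustive search, find partitions of $W$ as in Lemma 2.

A point $(v,\omega)$ of $O'=\mathbb Z_m^2\times W$ describes a walk $v=v_1,\dots,v_k$, with the steps specified by $\omega$. For each $i$, the map $(v,\omega)\mapsto(v_i,\omega)$ is a bijection. In partition $(i,j)$ of $O'$, two points share a block if they have the same $v_i$ and their $\omega$ share a block in the $j$th partition of $W$.

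We claim that these partitions are $(b,2\eta)$-spreading. Fix $A\subseteq O'$ with density $a$, and let $f_i(v)$ be the density of $A$ within $\{v_i=v\}$. Then $0\le f_i\le1$, and $f_i$ has mean $a$. Put $\rho=\min(1,a+1/b)$. Splitting off the projection on the constants shows that the operator $\sqrt{f_i}\,K^t\sqrt{f_j}$ has norm at most $\rho$ for $t\ge1$. Consequently,

$$\mathbb E_A\prod_{i\in I}f_i(v_i)\le\rho^{|I|-1}\qquad\text{for every }I\subseteq\{1,\dots,k\}.$$

Expanding the product gives $\mathbb E_A\prod_i(f_i(v_i)+z)\le b(\rho+z)^k$ for $z\ge0$. By Jensen's inequality,

$$\operatorname{av}_i\mathbb E_A\log(f_i(v_i)+z)\le\log(a+1/b+z)+\eta.$$

Take $z=e^{10}/b$, and apply the conclusion of Lemma 2 within each copy $\{v_i=v\}$ of $W$. This proves the claim.

If $N<|W|$, use the procedure of Theorem 3, with partitions found by exhaustive search. Otherwise choose $m$ so that $N'=|O'|$ lies in $[N,4N]$. Embed $O$ in $O'$, extend $T$ by zero, and return $N/N'$ times (3). This is valid. The extension multiplies both $\mathfrak e_T$ and $q$ by $N'/N\le4$, so Theorem 3 gives $(B,\varepsilon)$-accuracy. There are $O(b\log^2b/\eta^2)$ evaluations.

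It remains to convert between points and their numbers. For permutations, the lexicographic rank of an arrangement of a multiset can be computed and inverted with polynomially many multinomial coefficients. For sign-flips, read the signs of the non-zero observations as a binary number. □

### A.9 Proof of Theorem 7

Set $T=1$ outside the large orbit. Let $A$ contain each point of the orbit independently with probability $p$, and let $y$ be uniform and independent of $A$. Below, $T(z)$ depends only on whether $z\in A$. Each new evaluation then reveals one Bernoulli variable. By the chain rule, the Kullback–Leibler divergence between the laws of everything the procedure sees under $p$ and under $p'$ is at most

$$\frac{M(p-p')^2}{p'(1-p')}.\tag{16}$$

The same bound holds conditionally on $y\in A$. Let $p_0=2/B$, and recall that $a\to p$ in probability as $N\to\infty$.

*Part 1.* Take $T=1_A$ and $p_1=(1+5\varepsilon)p_0$. Let $\mathbb E_j$ denote expectation under $p_j$, conditionally on $y\in A$. Validity gives $\mathbb E_1\mathfrak e\le1/p_1$.

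If $a\ge1/B$, accuracy against the uniform distribution on $A$ gives $\mathbb E_A\log\mathfrak e\ge\log(1/a)-\varepsilon$. Since $\log(\mathfrak e+\varepsilon)$ is bounded below, for large $N$,

$$\mathbb E_0\log(\mathfrak e+\varepsilon)\ge\log(1/p_0)-2\varepsilon.$$

On the other hand, the Donsker–Varadhan inequality and (16) give

$$\mathbb E_0\log(\mathfrak e+\varepsilon)\le52M\varepsilon^2/B+\log\mathbb E_1(\mathfrak e+\varepsilon)\le52M\varepsilon^2/B+\log(1/p_1)+\varepsilon.$$

As $\log(p_1/p_0)\ge4\varepsilon$, we conclude that $52M\varepsilon^2/B\ge\varepsilon$.

*Part 2.* Now let $T=1/p_0$ on $A$ and $T=1$ elsewhere, and take $p_1=(1+30\varepsilon)p_0$. Under $p_j$, the normalization constant $\mathbb ET$ converges in probability to $m_j=1+p_j(1/p_0-1)$. We have $m_1<3$ and $m_1/m_0\ge1+14\varepsilon$. Consider the event

$$F=\{y\notin A,\ \mathfrak e(y)\le(1+7\varepsilon)/m_1\},$$

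which is determined by what the procedure sees.

Put $\rho=\mathfrak e/\mathfrak e_T$. Given $A$, this is a fixed function, because the procedure is deterministic. Accuracy against uniform distributions and Jensen's inequality give

$$\mathbb E_S\rho\ge1-\varepsilon\qquad\text{whenever }|S|\ge N/B.\tag{17}$$

Under $p_0$, with probability tending to one, all points at which $F$ holds have $\rho<1-\varepsilon$. Indeed, $(1+7\varepsilon)/(1+14\varepsilon)<1-\varepsilon$. By (17), there are fewer than $N/B$ such points. So $\Pr_0(F)\le2/B$ for large $N$.

Under $p_1$, with probability tending to one, we have $1/B\le a\le1/8$, $\mathbb ET\le3$ and $(1+6\varepsilon)/\mathbb ET\le(1+7\varepsilon)/m_1$. Suppose that $\rho>1+6\varepsilon$ on a set $S\subseteq A^c$ of size $\lceil N/2\rceil$. Then $\mathbb E[\mathfrak e_T1_S]\ge1/6$. On each of $A$ and $O\setminus(A\cup S)$, the function $\mathfrak e_T$ is constant and (17) applies. Therefore

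$$\mathbb E\mathfrak e=\mathbb E[\mathfrak e_T\rho]\ge\tfrac16(1+6\varepsilon)+\tfrac56(1-\varepsilon)>1,$$

which contradicts validity. So $F$ holds at no fewer than $3N/8$ points, and $\Pr_1(F)\ge1/3$ for large $N$.

By (16) and the data processing inequality,

$$2000\,M\varepsilon^2/B\ge\tfrac13\log(B/2)-\log2\ge\tfrac16\log B.\qquad\square$$
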